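# The Limits of Information Universality for Integrate-and-Fire Neurons: Bounds, Extremes, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations by Marzen, DeWeese, and Crutchfield suggested that, in continuous time, the excess entropy and regularized statistical complexity of an integrate-and-fire neuron depend only on the coefficient of variation $C_V$ of its interspike intervals. We determine how far this holds for white-noise-driven neurons with no refractory period and a *restoring* drift: one that is nonincreasing below the reset and, above it, never exceeds its value at the reset. This class contains all three integrate-and-fire models that were simulated. Exact universality fails, even among linear leaky neurons. However, throughout the class, $C_V$ fixes both measures up to absolute additive constants. We find the optimal constants in both limiting regimes. The spread of the excess entropy tends to $\frac12\log_2(2\pi/e)\approx0.60$ bits as $C_V\to0$ and to about $0.46$ bits as $C_V\to\infty$. The spread of the statistical complexity tends to zero and to about $0.56$ bits, respectively. The main tool is a comparison theorem showing that constant drift is extremal among nonincreasing drifts for passage times started from equilibrium. In contrast, the regularized entropy rate and the bound information rate are unbounded over leaky neurons at each fixed $C_V>1$. If a refractory period is allowed, the excess entropy is unbounded at every $C_V$.

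## I. Introduction

Integrate-and-fire models give up most biophysical detail, and it is natural to ask how much of the remaining detail shows in the spike train. Often, very little seems to. Vilela and Lindner [1] found that perfect, leaky, and quadratic neurons have similar spontaneous power spectra once the firing rate and the coefficient of variation $C_V$ of the interspike interval (ISI) are matched. Marzen, DeWeese, and Crutchfield [2] found that the information measures of these three models fall on nearly the same curves when plotted against $C_V$. They called this information universality and proposed it as a basis for model selection.

The evidence for agreement between models is numerical. It is supplemented in Ref. [2] by a Gaussian approximation suggesting that the excess entropy grows like $\log(1/C_V)$ for regular firing. Later work extended the underlying formulae to broader classes of processes [3], but we know of no result that controls the differences between mechanisms. There is also reason for caution. Kostal, Lansky, and Zucca [4] computed the ISI entropy of the leaky neuron and saw that it resembles the perfect integrator for suprathreshold input, but not for subthreshold input.

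To reject a model class on the basis of an information measure, one must know the range of values that the class can produce. We bound this range for an infinite-dimensional class of drifts at every $C_V$, and find it exactly as $C_V\to0$ and $C_V\to\infty$. We do not claim that our constants are optimal in between.

Two classical facts about diffusions enter the proofs: the total positivity of Karlin and McGregor [5], and Yamazato's factorization of hitting times [6], which also underlies recent work on the shape of their densities [7]. The usual comparison theorems for neuron models say that stronger drive gives earlier spikes [8]. We need, and prove, a comparison of *shapes* that ignores the time scale.

Section II defines the models and measures, and Sec. III states the results. Section IV develops the structure of passage times, which Sec. V converts into information bounds. Section VI discusses consequences and open questions. The longer proofs are in three appendices.

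## II. Background

After rescaling the voltage, a neuron driven by additive unit white noise $\xi$ obeys
$$\frac{dV}{dt}=f(V)+\sqrt2\,\xi(t).\tag{1}$$
It spikes on reaching $v_1$ and is immediately reset to $v_0<v_1$. The drift $f$ is measurable and locally bounded on $(-\infty,v_1]$. We call the neuron **restoring** if $f$ is positive somewhere below the reset and
$$f(v)\ge f(v')\quad\text{whenever } v\le v_0\text{ and }v\le v'\le v_1.\tag{2}$$
Between reset and threshold there may be any number of wells and barriers. The class contains the three models compared in Ref. [2], for all inputs and noise levels:

- the perfect integrator (NIF), with $f$ a positive constant;
- the leaky neuron (LIF), with $f$ linear and decreasing;
- the quadratic neuron, with reset and threshold placed symmetrically about the minimum of $f$.

The spike train is a renewal process. Let $T$ be an ISI, with density $\phi$ and survival function $\Phi$. Unless stated otherwise, time is scaled so that $\langle T\rangle=1$, and we write $c=C_V$. Information is in nats, $h[\cdot]$ is differential entropy, and $\gamma$ is Euler's constant. The variables $Y,Y',Y_1,Y_2,\dots$ are independent unit exponentials, and $G=Y+Y'$.

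Let $A$ and $R$ be the time since the last spike and the time to the next one. Their joint density is $\phi(x+y)$, and each has density $\Phi$. We take the continuous-time formulae of Ref. [2] as definitions. The excess entropy and regularized statistical complexity are
$$\mathbf E=I[A;R]=\int_0^\infty t\phi\ln\phi\,dt+2C,\qquad C=h[A]=-\int_0^\infty\Phi\ln\Phi\,dt.\tag{3}$$
The regularized entropy rate and the bound information rate, per spike, are
$$h[T]\qquad\text{and}\qquad b=-\langle\ln\phi(T+T')\rangle-h[T]-1,\tag{4}$$
where $T'$ is an independent ISI. For any positive pair whose joint density depends only on $x+y$, a change of variables gives
$$I[A;R]=2h[A]-h[A+R]-\langle\ln(A+R)\rangle.\tag{5}$$

## III. Bounded Universality

Two constants govern irregular firing. Let $X_*$ have density
$$p_*(t)=\frac{e^{-t/4}}{\sqrt{\pi t}}-\frac12\operatorname{erfc}\frac{\sqrt t}{2},$$
and set
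$$C_*=h[X_*]\approx0.610,\qquad \mathbf E_*=2C_*-\tfrac12\ln(4\pi e)+\tfrac32\gamma\approx0.320.\tag{6}$$
The decimal values come from quadrature and are not used in any proof. Also let
$$C_{\max}(c)=\begin{cases}c,&c\le1,\\ 1+\ln\frac{1+c^2}{2},&c\ge1.\end{cases}$$

**Theorem 1 (Uniform bounds).** *Every restoring neuron satisfies $0\le C\le C_{\max}(c)$ and, with $w=\min(1,2c)$,*
$$\ln\frac1c-\frac12\ln(2\pi e)-2c^2\;\le\;\mathbf E\;\le\;\ln\frac1c-1+2c+w\,(1.81-\ln w).\tag{7}$$
*If $c>1$, it also satisfies*
$$\mathbf E\le1+\ln\frac{c^2+1}{c^2-1},\qquad C\ge\ln\frac{c^2-1}{2}+C_*.\tag{8}$$
*Consequently, two restoring neurons with the same $C_V$ differ by less than $3$ in $\mathbf E$ and by at most $1+\ln2$ in $C$.*

So both divergences, $\mathbf E\sim\ln(1/c)$ for regular firing and $C\sim2\ln c$ for irregular firing, are independent of mechanism up to a bounded term. The next result gives the size of that term.

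**Theorem 2 (Optimal constants).** *Take infima and suprema over restoring neurons with $C_V=c$.*

*(a) As $c\to0$,*
$$\inf\mathbf E=\ln\frac1c-\frac12\ln(2\pi e)+O(c),\qquad \sup\mathbf E=\ln\frac1c-1+O\!\left(c\ln\frac1c\right).$$

*(b) For every $c>1$, $\inf\mathbf E=0$. As $c\to\infty$, $\sup\mathbf E\to\mathbf E_*$.*

*(c) For every $c>0$, $\sup C=C_{\max}(c)$, and the supremum is not attained. As $c\to\infty$, $\inf C=\ln(c^2/2)+C_*+o(1)$.*

*The first extreme in each part is achieved, to the stated accuracy, by NIF neurons in (a) and by limits of LIF neurons in (b) and (c). The second is achieved by the other model.*

Part (c) shows that there is no value of $C_V$ at which all LIF neurons have the same $C$. The limiting spreads, supremum minus infimum, are:

| | $C_V\to0$ | $C_V\to\infty$ |
|---|---|---|
| $\mathbf E$ | $\frac12\ln(2\pi/e)$, or $0.60$ bits | $\mathbf E_*$, or $0.46$ bits |
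| $C$ | $0$ | $1-C_*$, or $0.56$ bits |

Theorem 1 extends neither to the other two measures nor to all integrate-and-fire models.

**Theorem 3 (Counterexamples).**

*(a) For every $c>1$ there is a sequence of LIF neurons with $C_V=c$ along which $h[T]\to-\infty$ and $b\to+\infty$.*

*(b) For every $c>0$ there is a sequence of NIF neurons with a hard refractory period, all with $C_V=c$, along which $\mathbf E\to\infty$ and $C\to0$. The same holds with no refractory period for a sequence of positive two-valued drifts that violate Eq. (2).*

## IV. Equilibrium Passage Times

We first choose a coordinate in which the drift enters only as a local time scale. Let
$$F=\int^vf,\qquad \pi(dv)=e^{F}dv,\qquad \Pi(v)=\pi((-\infty,v])<\infty,$$
and define
$$m(v)=\Pi e^{-F}=\int_0^\infty\exp\Big(-\int_0^xf(v-r)\,dr\Big)dx.$$
The *level* is $z=\ln\Pi(v)$, so that $dz=dv/m$. It is defined up to an additive constant. The *profile* is $a(z)=m(v)^2$. Write $z_0,z_1$ for the reset and threshold levels. The integral for $m$ turns Eq. (2) into
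$$a(y)\le a(z)\quad\text{whenever }y\le z_0\text{ and }y\le z\le z_1.\tag{9}$$
Conversely, any locally Lipschitz profile bounded away from $0$ and $\infty$ comes from a drift, through $dv=\sqrt a\,dz$ and $f=(1-dm/dv)/m$.

Let $X_z$ be the time to reach level $z$ from $\pi$ conditioned to lie below $z$. Put $g_z(s)=\langle e^{-sX_z}\rangle$ and $\tau(z)=\langle X_z\rangle$, and abbreviate $\tau_0=\tau(z_0)$. The diffusion killed at $z$ is self-adjoint in $L^2(\pi)$. By the spectral theorem, as is well known for reversible processes [9], $X_z$ is a mixture of exponentials:
$$X_z\overset d=\Theta_zY,\qquad g_z(s)=\Big\langle\frac1{1+s\Theta_z}\Big\rangle,$$
with $\Theta_z>0$ independent of $Y$.

The passage time between two voltages $v<v'$ has Laplace transform $u(v)/u(v')$, where $u$ is a positive increasing solution of $(e^Fu')'=se^Fu$ [10]. Since $\int_{-\infty}e^{-F}=\infty$ and $u>0$, we have $e^Fu'\to0$ at $-\infty$. Integrating gives $u'/u=smg$. Thus the passage time from level $y$ to level $z$ has transform $e^{-\Psi_{y,z}}$, with
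$$\Psi_{y,z}(s)=s\int_y^za(x)g_x(s)\,dx,\qquad \frac{dg}{dz}=1-g-sag^2.\tag{10}$$
Expanding at $s=0$, and noting that the starting level for $X_z$ has density $e^{y-z}$, we obtain
$$\langle T\rangle=\int_{z_0}^{z_1}a\,dz,\qquad \operatorname{Var}T=2\int_{z_0}^{z_1}a\tau\,dz,\qquad \tau(z)=\int_{-\infty}^za(y)e^{y-z}dy.\tag{11}$$
In particular, $d\tau/dz=a-\tau$.

One identity drives all our comparisons. Place the target at level $0$. Let $k_y$ be the density of the time to reach it from $\pi$ conditioned to lie below $y$. Its transform is $K_y=g_ye^{-\Psi_{y,0}}$. For two profiles $a,\tilde a$ and arguments $s,\tilde s>0$, Eq. (10) gives
$$\frac{d}{dz}(g-\tilde g)=-(1+sag+\tilde s\tilde a\tilde g)(g-\tilde g)+(\tilde s\tilde a-sa)g\tilde g.$$
Since $|g-\tilde g|\le1$, integration from $-\infty$ yields
$$g_0(s)-\tilde g_0(\tilde s)=\int_{-\infty}^0(\tilde s\tilde a-sa)\,e^yK_y(s)\tilde K_y(\tilde s)\,dy.\tag{12}$$
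The survival function of $X_0$ has transform $(1-g_0)/s$. Taking $\tilde s=s$ and inverting therefore shows that a larger profile gives a stochastically larger $X_0$.

For the constant profile $a=1$ we find $g=2/(1+\sqrt{1+4s})$, the transform of $p_*$. Its mixing variable is $\Theta_*=4\,\mathrm{Beta}(\frac12,\frac32)$, which has
$$\langle\Theta_*\rangle=1,\qquad\langle\ln\Theta_*\rangle=-1,\qquad\langle\Theta_*^{-1/4}\rangle<\infty.$$
The variable $\Theta_*G$ is gamma distributed with shape $\frac12$ and scale $4$. Equation (5) then gives $I[\Theta_*Y;\Theta_*Y']=\mathbf E_*$.

**Theorem 4 (Constant drift is extremal).** *Let $f$ be nonincreasing and somewhere positive on $(-\infty,v]$. Draw one point from $\pi$ conditioned on $(-\infty,v)$, and run two independent copies of Eq. (1) from it. Let $X,X'$ be their hitting times of $v$, and let $\tau=\langle X\rangle$. Then:*

*(i) $X\overset d=\kappa(X_*)$, where $\kappa$ is increasing and $\kappa(t)/t$ is nonincreasing.*

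*(ii) $\langle\chi(X)\rangle\le\langle\chi(\tau X_*)\rangle$ for every convex $\chi$ on $(0,\infty)$.*

*(iii) $h[X]\ge\ln\tau+C_*$ and $I[X;X']\le\mathbf E_*$, with equality for constant $f$.*

In the language of reliability theory, (i) says that $X$ precedes $X_*$ in the star order. The proof is in App. A.

To return to spike trains, let $\Theta$ be the mixture of the $\Theta_z$ with weight $a(z)\,dz$ on $[z_0,z_1]$. The ISI then has Laplace exponent $\Psi(s)=\langle s/(1+s\Theta)\rangle$.

**Lemma 1.** *For a restoring neuron, $\Theta Y$ stochastically dominates $X_{z_0}$, and*
$$\frac{c^2-1}{2}\le\tau_0\le\frac{c^2}{2}=\langle\Theta\rangle.\tag{13}$$
*Moreover, $(A,R)\overset d=(W+\Theta Y,\;W'+\Theta Y')$, where the nonnegative pair $(W,W')$ is independent of $(\Theta,Y,Y')$ and $W+W'\overset d=T$.*

*Proof.* By Eq. (9), $a(z-r)\ge a(z_0-r)$ for $r\ge0$ and $z\in[z_0,z_1]$. So each such $X_z$ dominates $X_{z_0}$, and so does their mixture $\Theta Y$. Together with $d\tau/dz\le a$, this gives $\tau_0\le\tau(z)\le\tau_0+\int_{z_0}^za$. Substituting into Eq. (11) proves Eq. (13).

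Let $(T_u)$ be the subordinator with exponent $\Psi$. The transform of $\phi(x+y)$ is
$$\frac{e^{-\Psi(s)}-e^{-\Psi(s')}}{s'-s}=\Big\langle\frac{1}{(1+s\Theta)(1+s'\Theta)}\Big\rangle\int_0^1e^{-u\Psi(s)-(1-u)\Psi(s')}du.$$
Take $W=T_U$ and $W'=T_1-T_U$, with $U$ independent and uniform on $[0,1]$. ∎

Theorem 4 applies at the reset. With Lemma 1, it gives four estimates:
$$\Theta_{z_0}\le4\tau_0,\qquad\langle\ln\Theta\rangle\ge\ln\tau_0-1,\qquad\langle\Theta^{-1/4}\rangle\le\tau_0^{-1/4}\langle\Theta_*^{-1/4}\rangle,\qquad h[\Theta Y]\ge\ln\tau_0+C_*.\tag{14}$$
The first uses $\chi(t)=t^n$ with $n\to\infty$. The next two use the decreasing convex functions $-\ln t$ and $t^{-1/4}$. For the last, let $q$ be the density of $\Theta Y$, which is decreasing. Gibbs' inequality and stochastic domination give $h[X_{z_0}]\le-\langle\ln q(X_{z_0})\rangle\le h[\Theta Y]$.

Regular firing requires one more fact, proved in App. B. It is a quantitative form of Yamazato's factorization [6].

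**Lemma 2.** *For a restoring neuron there is an infinite sequence $\theta_1\ge\theta_2\ge\dots>0$, with $\theta_1\ge4\tau_0$ and $\sum_i\theta_i^2\ge c^2$, such that*
$$T\overset d=\zeta\theta_1Y_1+\sum_{i\ge2}\theta_iY_i+Z.$$
*The random variables on the right are independent, $Z\ge0$, and $\zeta\in\{0,1\}$ has $\Pr(\zeta=0)=4\tau_0/\theta_1$.*

In particular, $T$ has a bounded density that is continuous on the whole line.

## V. Information Bounds

We now prove Theorem 1.

**Statistical complexity.** The quantity $C$ is the cumulative residual entropy of $T$, and its upper bounds are known [11]. Indeed, $C=\operatorname{Cov}(T,-\ln\Phi(T))$ and $-\ln\Phi(T)$ is a unit exponential, so $C\le c$. Also $\langle A\rangle=(1+c^2)/2$, so the maximum entropy property of the exponential gives $C\le1+\ln\langle A\rangle$. Equality in the first bound requires a shifted exponential ISI, and in the second an exponential $\Phi$. Lemma 2 excludes both.

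For the lower bound, Lemma 1 gives $C\ge h[\Theta Y]$. Equations (13) and (14) then give the bound on $C$ in Eq. (8).

**Excess entropy from below.** Let $q(t)=\exp[-(t-1)^2/(2c^2t)]$, so that $\int t\phi\ln q=-\frac12$. Since $C\ge0$, Jensen's inequality under the probability density $t\phi$ gives
$$\mathbf E\ge\int t\phi\ln\phi\,dt\ge-\frac12-\ln\int tq\,dt.$$
The NIF interval $T_N$ with the same $c$ has density $q/\sqrt{2\pi c^2t^3}$. Hence $\int tq=c\sqrt{2\pi}\,\langle T_N^{5/2}\rangle$. Its second and third moments are $1+c^2$ and $1+3c^2+3c^4\le(1+c^2)^3$. By Cauchy–Schwarz, $\langle T_N^{5/2}\rangle\le(1+c^2)^2$. This proves the lower bound in Eq. (7).

**Excess entropy from above.** Lemma 1 gives $h[R|A]\ge h[\Theta Y'|\Theta]=1+\langle\ln\Theta\rangle\ge\ln\tau_0$. Since $\mathbf E=C-h[R|A]$, the bound on $\mathbf E$ in Eq. (8) follows.

For Eq. (7), note that $\langle\ln(A+R)\rangle=\langle T\ln T\rangle\ge0$. By Eq. (5) and Lemma 1,
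$$\mathbf E\le2c-h[T+\Theta G].\tag{15}$$
Insert Lemma 2 and condition on $\Theta$, $\zeta$, and $Z$. We use the entropy power inequality, which says that $e^{2h}$ is superadditive over independent summands [12]. Recall that $h[Y]=1$ and $h[G]=1+\gamma$. With $L^2=\sum_i\theta_i^2$ and $x=e^\gamma\Theta$, averaging over $\zeta$ gives
$$h[T+\Theta G]\ge1+\Big\langle\frac12\ln(L^2+x^2)+\frac{4\tau_0}{2\theta_1}\ln\Big(1-\frac{\theta_1^2}{L^2+x^2}\Big)\Big\rangle.$$
The last logarithm is concave in $\theta_1$ and vanishes at zero, so its ratio to $\theta_1$ decreases. We may therefore replace $\theta_1$ by $L$. With $\omega=4\tau_0/L\le1$, Eq. (14) gives
$$h[T+\Theta G]\ge1+(1-\omega)\ln L+\omega\langle\ln x\rangle\ge1+\ln L-\omega\,(1+\ln4-\gamma-\ln\omega).$$
Here $L\ge c$, and $\omega\le w$ by Eq. (13). Also $1+\ln4-\gamma<1.81$, and $\omega(1.81-\ln\omega)$ increases on $(0,1]$. This proves Eq. (7).

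**The uniform constants.** There are three ranges for $\mathbf E$, which is always nonnegative.

- For $c\le\frac14$, the two sides of Eq. (7) differ by less than $2.3$.
- For $\frac14\le c\le1.15$, the convex function $2c-1-\ln c$ is below $1.17$, so $\mathbf E<2.98$.
- For $c\ge1.15$, Eq. (8) gives $\mathbf E<2.98$.

For $C$, put $x=(c^2-1)/2$ and note that $C_*\ge1+\langle\ln\Theta_*\rangle=0$. When $c>1$, $C$ lies between $\max(0,\ln x)$ and $1+\ln(1+x)$. When $c\le1$, it lies in $[0,1]$. Either interval has length at most $1+\ln2$. ∎

The neurons that realize Theorems 2 and 3 are constructed in App. C.

## VI. Conclusions

The two measures singled out in Ref. [2], excess entropy and regularized statistical complexity, are universal over restoring neurons up to a bounded error. The entropy rate and bound information rate are not. The examples suggest why. The first pair describes the interval that contains a typical *instant*, while the second pair averages over *spikes*. A reset close to threshold creates many very short intervals, which account for many spikes but almost no time.

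The bounded error cannot be removed. Its limiting size, about half a bit, is already produced by NIF and LIF neurons. The extremal LIF neurons are deeply subthreshold, whereas those simulated in Ref. [2] were suprathreshold, so there is no conflict with the reported data.

For model selection, Theorem 1 gives a test that requires no fitted drift. An ISI distribution that violates it cannot come from any restoring neuron. Theorem 3 cautions that a hard refractory period alone can cause such a violation.

The exact range of $\mathbf E$ at intermediate $C_V$ remains open, and our uniform constant is probably far too large. It would be interesting to know whether the regular-firing value, $\frac12\log_2(2\pi/e)$ bits, bounds the spread at every $C_V$.

## Appendix A: Comparison with Constant Drift

We prove Theorem 4. Place the target at level $0$. The profile $a$ is positive, locally Lipschitz, and nondecreasing on $(-\infty,0]$.

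**Step 1: Total positivity.** We use the path-switching argument of Ref. [5]. Start independent copies of the diffusion at $x<x'$, and let the time interval $J$ precede $J'$. If the lower copy hits the target during $J$ and the upper copy during $J'$, the paths met beforehand. Exchanging them at their first meeting shows that the hitting-time laws satisfy
$$P_x(J)P_{x'}(J')\le P_x(J')P_{x'}(J).$$
Integrate against $\pi$, with $x$ below level $y$ and $x'$ between levels $y$ and $y'$. Adding to both sides the term in which both points are below $y$, we obtain, almost everywhere,
$$k_y(t)k_{y'}(t')\le k_y(t')k_{y'}(t)\qquad(y<y',\ t<t').\tag{A1}$$
A later arrival thus favors a deeper start, in the likelihood ratio sense.

**Step 2: Flattening the profile.** Let $a_\epsilon=(1-\epsilon)a+\epsilon$ for $0\le\epsilon\le1$. Let $S_\epsilon$ and $p_\epsilon$ be the survival function and density of the corresponding $X$. In this step $k_y$ and $K_y$ refer to $a_\epsilon$.

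Use Eq. (12) with equal profiles and divide by $\tilde s-s$. Inverting the double transform gives
$$p_\epsilon(t+t')=\int_{-\infty}^0a_\epsilon e^yk_y(t)k_y(t')\,dy\quad\text{a.e.}\tag{A2}$$
Next use Eq. (12) with equal arguments. Applied at each level, it shows that $g_y$ is Lipschitz in $\epsilon$, uniformly in $y$. So $K_y$ and $S_\epsilon(t)$ are continuous in $\epsilon$, and
$$\partial_\epsilon\frac{1-g_0(s)}{s}=\int_{-\infty}^0(1-a)e^yK_y(s)^2dy.$$
Integrate in $\epsilon$ and invert. For almost every $t$, the function $S_\epsilon(t)$ is absolutely continuous in $\epsilon$, with
$$\partial_\epsilon S_\epsilon(t)=t\int_0^1\!\!\int_{-\infty}^0(1-a)e^yk_y(\lambda t)k_y((1-\lambda)t)\,dy\,d\lambda=:r_\epsilon(t)\,t\,p_\epsilon(t).$$
By Eq. (A2), for almost every $\lambda$ and $t$,
$$y\mapsto a_\epsilon e^yk_y(\lambda t)k_y((1-\lambda)t)/p_\epsilon(t)$$
is a probability density. So $r_\epsilon(t)$ is the mean of $(1-a)/a_\epsilon$ under this density, averaged over $\lambda$. By Eq. (A1), increasing $t$ moves the density toward lower $y$ in likelihood ratio order. The function $(1-a)/a_\epsilon$ is nonincreasing in $y$, and bounded when $\epsilon>0$. Hence $r_\epsilon$ agrees almost everywhere with a bounded nondecreasing function.

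Take a smooth $\Omega\ge0$ with compact support in $(0,1)$. For almost every $\epsilon>0$, integration by parts gives
$$\frac{d}{d\epsilon}\int_0^\infty\Omega(S_\epsilon)\frac{dt}{t}=\int_0^\infty\Omega'(S_\epsilon)r_\epsilon p_\epsilon\,dt=\int_0^\infty\Omega(S_\epsilon)\,dr_\epsilon\ge0.$$
The integral being differentiated is continuous on $[0,1]$. It equals $-\int\Omega\,d\ln Q_\epsilon$, where $Q_\epsilon=S_\epsilon^{-1}$. Since $\Omega$ is arbitrary, $Q_0/Q_1$ is nondecreasing on $(0,1)$. The map $\kappa=Q_0\circ S_1$ therefore satisfies (i).

**Step 3: Convex order and entropy.** The function $\tau t-\kappa(t)$ has mean zero under $p_*$. By (i), it is nonpositive below some $t_0$ and nonnegative above it. For convex $\chi$,
$$\chi(\tau t)-\chi(\kappa(t))\ge\chi'(\kappa(t))\,(\tau t-\kappa(t))\ge\chi'(\kappa(t_0))\,(\tau t-\kappa(t)).$$
Averaging proves (ii).

The passage from convex order to entropy follows a familiar pattern; compare Ref. [13]. The density $p$ of $X$ and the function $\nu=-p'$ are mixtures of exponentials, so both are log-convex. Their logarithms are bounded below by affine functions, and above by $-\ln t$ and $-2\ln t$. By (ii), $\langle|\ln X|\rangle<\infty$, so the averages below are finite. Gibbs' inequality and (ii) give
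$$\ln\tau+C_*=h[\tau X_*]\le-\langle\ln p(\tau X_*)\rangle\le-\langle\ln p(X)\rangle=h[X].$$

**Step 4: Mutual information.** Self-adjointness gives $\Pr(X>x,X'>y)=S_0(x+y)$, so the pair has density $\nu(x+y)$. Its copula is Archimedean, and we use the standard superadditivity criterion for comparing such copulas [14].

Let $(\hat X,\hat X')=(\kappa(X_*),\kappa(X_*'))$, where $(X_*,X_*')$ is the pair for $a=1$. By (i), $\kappa^{-1}$ is superadditive. Hence
$$\Pr(\hat X>x,\hat X'>y)=S_1(\kappa^{-1}x+\kappa^{-1}y)\ge S_1(\kappa^{-1}(x+y))=S_0(x+y).$$
The two pairs have the same marginals, so their joint distribution functions are ordered in the same way. The identity
$$\langle(t-X-X')_+\rangle=\int_0^t\Pr(X\le x,\,X'\le t-x)\,dx$$
then shows that $\hat X+\hat X'$ dominates $X+X'$ in convex order. Mutual information is invariant under $\kappa$. Using Gibbs' inequality and then the convexity of $\ln\nu$,
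$$\mathbf E_*=I[\hat X;\hat X']\ge2h[X]+\langle\ln\nu(\hat X+\hat X')\rangle\ge2h[X]+\langle\ln\nu(X+X')\rangle=I[X;X'].\qquad∎$$

## Appendix B: Exponential Factors of an Interspike Interval

We prove Lemma 2. The argument up to Eq. (B2) recovers Yamazato's factorization [6].

Let $u_1,u_2$ solve $(e^Fu')'=se^Fu$ with $(u,u')=(1,0)$ and $(0,1)$, respectively, at $v_0$. Then
$$e^{\Psi(s)}=u_1(v_1)+s\,m(v_0)\,g_{z_0}(s)\,u_2(v_1).\tag{B1}$$
As functions of $s$, both $u_i(v_1)$ are entire of order at most $\frac12$. The zeros of $u_2(v_1)$ are the Dirichlet eigenvalues $-1/\beta_k$ of the generator on $[v_0,v_1]$. They are negative, simple, and infinite in number. By Hadamard's theorem, $u_2(v_1)$ is a positive multiple of $\prod_k(1+s\beta_k)$.

Let $\psi=u_1-u_2\,u_1(v_1)/u_2(v_1)$, which vanishes at $v_1$. Integration by parts gives
$$e^{F(v_0)}\frac{u_1(v_1)}{u_2(v_1)}=\int_{v_0}^{v_1}e^F\big(|\psi'|^2+s|\psi|^2\big)dv.$$
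So this ratio maps the upper half-plane into itself, as does $sg_{z_0}(s)$. It follows that
$$P(s)=e^{\Psi(s)}\Big/\prod_k(1+s\beta_k)$$
is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, preserves the upper half-plane, and has $P(0^+)=1$. Every such function has a representation
$$\ln P(s)=\int_0^\infty\frac{s\,\eta(\theta)}{1+s\theta}\,d\theta,\qquad0\le\eta\le1;$$
see Ref. [15], Theorems 6.2 and 6.10. Since $\int_0^\beta s(1+s\theta)^{-1}d\theta=\ln(1+s\beta)$, we conclude that
$$\Psi(s)=\int_0^\infty\frac{s\,n(\theta)}{1+s\theta}\,d\theta,\qquad N\le n\le N+1,\tag{B2}$$
where $N(\theta)=\#\{k:\beta_k>\theta\}$. Expanding at zero gives $\int n=1$ and $2\int\theta n=c^2$.

Now use $\Theta_{z_0}\le4\tau_0$ from Eq. (14). It makes the right side of Eq. (B1) real and analytic on $(-1/(4\tau_0),\infty)$. Stieltjes inversion gives $\pi n(\theta)=\operatorname{Im}\Psi(-1/\theta+i0)$ almost everywhere. For $\theta>4\tau_0$, therefore, $n(\theta)$ counts the zeros of Eq. (B1) in $(-1/\theta,0)$, with multiplicity. On this range it is integer-valued and nonincreasing.

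Define $\tilde N=n$ on $(4\tau_0,\infty)$ and $\tilde N=N+1$ on $(0,4\tau_0]$. By Eq. (B2), $\tilde N$ is nonincreasing and integrable, and
$$\tilde N-\mathbf 1_{(0,4\tau_0]}\le n\le\tilde N.$$
Write $\tilde N=\sum_i\mathbf 1_{(0,\theta_i)}$ almost everywhere. Then $\theta_1\ge4\tau_0$ and $\sum_i\theta_i^2=2\int\theta\tilde N\ge c^2$. Moreover,
$$n\ge\mathbf 1_{(4\tau_0,\theta_1)}+\sum_{i\ge2}\mathbf 1_{(0,\theta_i)}.$$
The first indicator contributes to $e^{-\Psi}$ the factor $(1+4\tau_0s)/(1+\theta_1s)$, which is the transform of $\zeta\theta_1Y_1$. The others contribute the exponentials $\theta_iY_i$. The nonnegative remainder of $n$ defines an infinitely divisible variable $Z\ge0$. ∎

## Appendix C: Extremal Neurons

We prove Theorems 2 and 3.

### 1. Passing to limits

Suppose unit-mean ISIs with bounded variance converge in law. Then $C$ converges by dominated convergence, since $-\Phi\ln\Phi=O(\Phi^{3/4})$ and $\Phi=O(t^{-2})$ uniformly. The size-biased intervals converge in law, and so does $(A,R)$, which splits such an interval at a uniform point. Relative entropy, and hence mutual information, is lower semicontinuous under convergence in law [16]. So $\liminf\mathbf E$ is at least $I[A;R]$ of the limit.

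Upper bounds on the limit require the following fact.

**Lemma 3.** *Let $H$ be $Y$ or $G$. Let $W_k\ge0$, $\Theta^{(k)}>0$, and $H$ be independent. Suppose $(W_k,\Theta^{(k)})$ converges in law and $\langle W_k+\Theta^{(k)}+(\Theta^{(k)})^{-1/4}\rangle$ is bounded. Then the entropy and mean logarithm of $W_k+\Theta^{(k)}H$ converge to those of its limit.*

*Proof.* The limit of $\Theta^{(k)}$ is positive, and shifts and dilations are continuous in $L^1$. So the densities $q_k$ of these sums converge in $L^1$. Minkowski's inequality bounds $\|q_k\|_{4/3}$ by a multiple of $\langle(\Theta^{(k)})^{-1/4}\rangle$. By interpolation, $q_k$ also converges in $L^{5/4}$. Hölder's inequality gives
$$\int_x^\infty q_k^{3/4}dt\le\Big(\int tq_k\,dt\Big)^{3/4}\Big(\int_x^\infty t^{-3}dt\Big)^{1/4},$$
so $q_k^{3/4}$ converges in $L^1$. Since $|q\ln q|=O(q^{3/4}+q^{5/4})$, the entropies converge. The moment bounds make the logarithms uniformly integrable. ∎

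### 2. The regular perfect integrator

For the NIF neuron, $\langle1/T\rangle=1+c^2$. Its density and Jensen's inequality give
$$h[T]=\tfrac12\ln(2\pi ec^2)+\tfrac32\langle\ln T\rangle\ge\tfrac12\ln(2\pi ec^2)-\tfrac32c^2.$$
Equation (15) gives $\mathbf E\le2c-h[T]$. With Eq. (7), this proves the infimum in Theorem 2(a).

### 3. Very irregular firing

Take restoring neurons with $c\to\infty$, so that $\tau_0\to\infty$. By Eqs. (13) and (14) and Theorem 4(ii), both $\Theta/\tau_0$ and $\Theta_{z_0}/\tau_0$ have bounded moments of orders $1$ and $-\frac14$. Pass to a subsequence along which both converge in law.

The variables $\Theta Y$ and $\Theta_{z_0}Y$ are stochastically ordered, and their means differ by at most $\frac12$. After division by $\tau_0$ they have the same limit. A mixture of exponentials determines its mixing law, so $\Theta/\tau_0$ and $\Theta_{z_0}/\tau_0$ have the same limit as well. Also $(W+W')/\tau_0\to0$ in mean.

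Apply Lemma 3 to each term of Eq. (5), in time units of $\tau_0$. It shows that $\mathbf E$ and $I[\Theta_{z_0}Y;\Theta_{z_0}Y']$ have the same limit. The latter pair is the pair $(X,X')$ of Theorem 4 at the reset, so $\limsup\mathbf E\le\mathbf E_*$.

For NIF neurons, $\Theta\overset d=\tau_0\Theta_*$ and $\tau_0=c^2/2$. Hence $\mathbf E\to\mathbf E_*$ and $C-\ln(c^2/2)\to C_*$. With Eq. (8), this proves the limits in Theorem 2(b) and (c).

### 4. The subthreshold leaky neuron

Fix $c>0$. We construct LIF neurons with $C_V=c$ whose unit-mean ISIs converge in law to
$$T_\infty=\begin{cases}1-c+cY,&c\le1,\\[2pt] \frac{1+c^2}{2}Y\text{ with probability }\frac{2}{1+c^2},\text{ and }0\text{ otherwise},&c>1.\end{cases}\tag{C1}$$
The exponential limit at high threshold and fixed reset is classical [17]. Here we also move the reset.

Take $f(v)=-v$ and let $v_1\to\infty$. For negative $v$ we have $m\le1/|v|$, and $m\sim1/|v|$ at $-\infty$. The profile is increasing, so $\tau$ is increasing and $\tau\le a$. As $v_0\to-\infty$, Eq. (11) shows that the mean ISI diverges while its variance stays bounded. As $v_0\uparrow v_1$, we have $C_V^2\ge2\tau_0/\langle T\rangle\to\infty$. So for each $v_1$ some reset gives $C_V=c$.

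The small parameter is
$$\delta=\tau(z_1)^{-2}\int_{-\infty}^{z_1}\tau^2dz.$$
The integral over $v<-1$ is at most $\int m^3dv<\infty$. The range $v>-1$ has finite length in $z$, because $\pi$ is finite. Finally, $\tau=\Pi^{-1}\int^v\Pi^2e^{x^2/2}dx\to\infty$. Dominated convergence therefore gives $\delta\to0$.

Now measure time so that $\tau(z_1)=1$. Since $\Theta_z\le4\tau(z)$, we can expand the differential equation in Eq. (10) to order $s^2$. This gives
$$\frac{d}{dz}\operatorname{Var}\Theta_z=\tau^2-\operatorname{Var}\Theta_z.$$
Hence $\operatorname{Var}\Theta_z\le\delta$, and $|g_z-(1+s\tau)^{-1}|\le s^2\delta$.

Put $\rho=\tau_0$ and $D=\int_{z_0}^{z_1}\tau\,dz$. Since $a\,dz=d\tau+\tau\,dz$,
$$\langle T\rangle=1-\rho+D,\qquad\operatorname{Var}T=1-\rho^2+O(\delta),\qquad\rho D\le\delta.$$
Because $c$ is fixed, $\langle T\rangle$ is bounded. Also $\rho$ stays away from $1$. Otherwise $\langle T\rangle\to0$ along a subsequence, contradicting $c^2\langle T\rangle\ge2\rho$. For fixed $s$, Eq. (10) now gives
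$$\Psi(s)=sD+\ln\frac{1+s}{1+s\rho}+O(\delta).$$
Every limit point satisfies $\rho D=0$ and $c^2(1-\rho+D)^2=1-\rho^2$. For $c\le1$ this forces $\rho=0$ and $D=1/c-1$. For $c>1$ it forces $D=0$ and $\rho=(c^2-1)/(c^2+1)$. This proves Eq. (C1).

Direct integration shows that $T_\infty$ has $C=C_{\max}(c)$, which completes Theorem 2(c). For $c<1$ it has $\mathbf E=c-1-\ln c$. Lower semicontinuity and Eq. (7) then complete Theorem 2(a).

For $c>1$, the limiting $A$ and $R$ are independent exponentials. In unit-mean time, Eqs. (13) and (14) supply the moment bounds of Lemma 3. Applying that lemma along subsequences to Eq. (5) gives $\mathbf E\to0$. This completes Theorem 2(b).

For $c>1$, the limit also has an atom at zero. The relative entropy of $T$ with respect to $Y$ is $1-h[T]$, and it is infinite for $T_\infty$. So $h[T]\to-\infty$. Next, Gibbs' inequality in Eq. (4) gives
$$b\ge h[T+T']-h[T]-1=I[T';T+T']-1.$$
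In the limit, the event $T+T'=T'>0$ has positive probability, but it is null under the product of the marginals. The limiting mutual information is thus infinite, and $b\to\infty$. This proves Theorem 3(a).

### 5. Outside the restoring class

For Theorem 3(b), it suffices to make $T\to1$ in law and $\langle T\rangle\to1$ while keeping $C_V=c$. Then $C\to0$, and $(A,R)\to(U,1-U)$ with $U$ uniform, so $\mathbf E\to\infty$.

For the first family, add a refractory period $1-\epsilon$ to an NIF interval with mean $\epsilon$ and variance $c^2$, and let $\epsilon\to0$.

For the second, take $v_0=0$ and $v_1=B$, with $B$ large. Let $f=B$ on $[0,B]$ and $f=\epsilon$ below zero, where $B^{-1/2}\le\epsilon\le B$. On $[0,B]$,
$$m(v)=\frac1B+\Big(\frac1\epsilon-\frac1B\Big)e^{-Bv},\qquad m\tau\ge m\,\tau_0e^{z_0-z}=\epsilon^{-3}e^{-Bv}.$$
Equation (11) gives
$$1\le\langle T\rangle\le1+B^{-1/2},\qquad\operatorname{Var}T\ge\frac{2(1-e^{-B^2})}{\epsilon^3B}.$$
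The variance is $2/B^2$ at $\epsilon=B$, and it exceeds $\sqrt B$ at $\epsilon=B^{-1/2}$. Some intermediate $\epsilon$ therefore gives $C_V=c$.

With the same noise, $T$ is at least the passage time $T_B$ for constant drift $B$. That time has mean $1$ and variance $2/B^2$, and $\langle T-T_B\rangle\le B^{-1/2}$. Hence $T\to1$ in mean as $B\to\infty$. ∎

## References

[1] R. D. Vilela and B. Lindner, A comparative study of different integrate-and-fire neurons: spontaneous activity, dynamical response, and stimulus-induced correlation, arXiv:0912.2336 (2009).

[2] S. E. Marzen, M. R. DeWeese, and J. P. Crutchfield, Time resolution dependence of information measures for spiking neurons: atoms, scaling, and universality, arXiv:1504.04756 (2015).

[3] S. E. Marzen and J. P. Crutchfield, Informational and causal architecture of continuous-time renewal and hidden semi-Markov processes, arXiv:1611.01099 (2016); Structure and randomness of continuous-time discrete-event processes, arXiv:1704.04707 (2017).

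[4] L. Kostal, P. Lansky, and C. Zucca, Randomness and variability of the neuronal activity described by the Ornstein–Uhlenbeck model, *Network: Comput. Neural Syst.* (2007).

[5] S. Karlin and J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959).

[6] M. Yamazato, Hitting time distributions of single points for 1-dimensional generalized diffusion processes, *Nagoya Math. J.* 119 (1990).

[7] W. Jedidi and T. Simon, Diffusion hitting times and the bell-shape, *Statist. Probab. Lett.* 102 (2015); M. Kwaśnicki, A new class of bell-shaped functions, arXiv:1710.11023.

[8] L. Sacerdote and M. T. Giraudo, Stochastic integrate and fire models: a review on mathematical methods and their applications, arXiv:1101.5539 (2011), Sec. 4.1.5.

[9] J. Keilson, *Markov Chain Models: Rarity and Exponentiality* (Springer, 1979).

[10] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths* (Springer, 1965).

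[11] M. Rao, Y. Chen, B. C. Vemuri, and F. Wang, Cumulative residual entropy: a new measure of information, *IEEE Trans. Inf. Theory* 50 (2004); A. Toomaj, S. M. Sunoj, and J. Navarro, Some properties of the cumulative residual entropy of coherent and mixed systems, *J. Appl. Probab.* 54 (2017).

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[13] Y. Yu, On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables, *Adv. Appl. Probab.* 40 (2008); H. Joe, Majorization, randomness and dependence for multivariate distributions, *Ann. Probab.* 15 (1987).

[14] R. B. Nelsen, *An Introduction to Copulas*, 2nd ed. (Springer, 2006), Sec. 4.4.

[15] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012).

[16] E. C. Posner, Random coding strategies for minimum entropy, *IEEE Trans. Inf. Theory* 21 (1975).

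[17] A. G. Nobile, L. M. Ricciardi, and L. Sacerdote, Exponential trends of Ornstein–Uhlenbeck first-passage-time densities, *J. Appl. Probab.* 22 (1985).
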